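# Limits of Feedback-Aided Tree-Search Decoding of Spinal and Other Codes over Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Spinal receiver can use feedback to choose which spine is transmitted next. This paper bounds the decoding effort that feedback can save. We treat memoryless finite-input channels whose information density is not determined by the output, including fast fading with receiver channel state information (CSI).

First, for ideal Spinal codes with a fixed segment length, we allow every adaptive transmission pattern, including returns to old spines. The decoder is arbitrary, provided that it uses the hash as a black box and does not inspect unsent symbols. At a small gap $\delta$ from the mutual information of the constellation, the least expected number of hash evaluations per bit lies between $\exp(c\,\delta^{-1/2})$ and $\exp(c'\delta^{-1/2}\ln(1/\delta))$.

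Second, on binary-input symmetric channels, we prove a converse for all codes and all protocols that use $o(N)$ bits of feedback in $N$ channel uses. If the decoder must at all times keep the transmitted prefix among $N^\beta$ candidates, the supremum of achievable rates is exactly the generalized mutual information with parameter $\beta/(1+\beta)$. Spinal codes attain this limit.

**Index Terms:** Spinal codes, transmission pattern, feedback, decoding complexity, list decoding, fading channels.

## I. Introduction

### A. Background

Spinal codes [1] are rateless tree codes generated by a hash chain. A beam ("bubble") decoder approaches capacity in polynomial time, but the degree grows as the gap $\delta$ shrinks. For $n$ message bits, [2] obtains time $n^{O(1/\delta^3)}$ on the binary symmetric channel (BSC) and $n^{O(1/\delta^2)}$ on the Gaussian channel.

The main design freedom is the *transmission pattern*, the number of symbols drawn from each spine. Li, Chen, Wu, Lee and Sun [3] bound the block error rate (BLER) under maximum-likelihood decoding over fading channels. Their bound is minimized by spending every spare symbol on the last spine. They leave open the choice of pattern for practical decoders.

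### B. Related Works and Motivations

Without feedback, the limits of tree search are classical. The effort of sequential decoding at rate $R$ has a Pareto tail, whose exponent $\rho$ is at best the solution of $R=E_0(\rho)/\rho$, where $E_0$ is Gallager's function [4], [5]. The mean effort per bit is therefore unbounded above the cutoff rate, and $\rho$ is of order $\delta$ near capacity. The same exponent governs the loss of the correct path in list decoding [6]. Bacınoğlu [7] optimizes fixed branching profiles under a computation limit.

A rateless link, however, has a return channel. Retransmission requests have long been combined with sequential decoding [8]. Bunte and Lapidoth [9] show that feedback does not increase the cutoff rate of fixed-length block codes. Their result concerns the rank of the whole message, and does not limit a receiver that paces the transmitter.

We know of no published converse that answers either of the following questions. *How cheaply can a Spinal code be decoded under the best adaptive pattern? Could another code make better use of a small amount of feedback?*

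### C. Main Results and Contributions

Both results assume a memoryless finite-input channel with $V>0$, where $V$ is defined in (1).

**Arbitrary patterns and decoders.** Theorem 2 concerns ideal Spinal codes with fixed segment length, and black-box decoders that do not inspect unsent symbols. A linear number of hash evaluations suffices at every rate below the mutual information. The logarithm of the optimal cost per bit is of order $\delta^{-1/2}$, up to a factor $\ln(1/\delta)$. In this model no pattern makes the cost polynomial in $1/\delta$, however much feedback is used to select it.

**Arbitrary codes.** Theorem 3 is a feedback counterpart of the Jacobs–Berlekamp converse [4]. On binary-input symmetric channels, it gives the exact path-loss exponent of real-time list decoding with subexponential lists, over all codes and all zero-rate feedback protocols.

Several ideas have precedents. The direct parts use tilted likelihood sums as in [5], [10], and the backtracking walk of [11]. The scale $\delta^{-1/2}$ also occurs in killed branching random walks [12]. Finding competing codewords through an auxiliary channel output recalls the Elias bound and the genie receiver of [13].

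### D. Notations

Rates are in nats. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. A superscript on a sequence denotes a prefix. *Ville's inequality* states that a nonnegative supermartingale started at 1 ever reaches $e^u$ with probability at most $e^{-u}$.

## II. Preliminaries

### A. Encoding Process of Spinal Codes

The message $M$ is uniform on $\{0,1\}^n$ and is cut into $k$-bit segments. Prefixes of $a$ segments are the depth-$a$ nodes of a $2^k$-ary tree, and $M^a$ is the *true node*. Hashing a node's spine value with a segment gives the spine value of a child, which seeds a symbol generator.

The code is *ideal* if every node carries an infinite sequence of symbols, all independent with a law $P$ on the finite constellation. This is the independence used in [3] for long hash values.

A *receiver* performs two kinds of operation, in any adaptive order.

1. **Request.** It names a depth $a$, and the next unsent symbol of $M^a$ is transmitted.
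2. **Opening.** It opens a node whose parent is open, at the cost of one hash evaluation. The root is open initially.

The receiver sees the channel outputs. For every open node, it also sees the symbols in the positions already requested at that depth. It sees no other symbols. It may randomize, and its other computations are free.

### B. Channel Model

The channel is memoryless with density $W(y|x)$. For fast fading with receiver CSI, the output includes the fading coefficient. Assume $P(x)>0$ for all $x$, and put
$$Q=\sum_xP(x)W(\cdot|x),\qquad \Lambda(x,y)=\frac{W(y|x)}{Q(y)},\qquad \imath=\ln\Lambda .$$
Then $\Lambda\le\bar\Lambda:=1/\min_xP(x)$. For $(X,Y)\sim P\times W$, define
$$C=\mathbb E\,\imath(X,Y),\qquad V=\mathbb E\,\mathrm{Var}\big(\imath(X,Y)\mid Y\big).\tag{1}$$
**We assume $V>0$ throughout.** This holds with Gaussian noise, at least two constellation points, and any fading that is not almost surely zero. It fails for erasure channels.

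For $0<s\le1$, let
$$\nu_s(y)=\sum_xP(x)\Lambda(x,y)^s,\qquad \Lambda_s=\Lambda^s/\nu_s,\qquad \imath_s=\ln\Lambda_s .$$
The generalized mutual information [14] with parameter $s$ is
$$I_s=\mathbb E\,\imath_s=sC-\mathbb E\ln\nu_s(Y).$$

**Lemma 1.** *We have $\Lambda_s\le\bar\Lambda$, $\bar\Lambda^{s-1}\le\nu_s\le1$ and $\mathbb Ee^{-\imath_s}\le1$. The function $I_s$ is continuous and strictly increasing on $(0,1]$, and $C-I_s\sim V(1-s)^2/2$ as $s\to1$.*

*Proof.* See Appendix A. ∎

Let $I_0=\lim_{s\downarrow0}I_s$. For $I_0<R<C$, define $\rho(R)$ by $I_{1/(1+\rho(R))}=R$. By Lemma 1,
$$\rho(C-\delta)\sim\sqrt{2\delta/V}.\tag{2}$$

## III. Bound for Adaptive Tail Transmission

The direct parts of both main results use the following procedure. It holds at most $2^kb$ candidates.

**Algorithm 1** (parameters $b,\eta,N_1,N_2$).

1. Start with the list of all nodes of depth $a=1$.
2. While $a<n/k$, normalize the likelihoods of the listed nodes to a distribution $\pi$.
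   - If the mass outside the $b$ most likely nodes exceeds $\eta$, request a symbol at depth $a$. If $N_1$ symbols have already been requested, declare failure instead.
   - Otherwise keep the $b$ most likely nodes, breaking ties at random, and replace them by their children.
3. At depth $n/k$, request $N_2$ symbols. Accept a candidate if it is the only one whose information density on these symbols is at least $N_2C/2$. Otherwise declare failure.

**Theorem 1.** *Consider an ideal Spinal code. Let $\rho,\gamma>0$ and $s=1/(1+\rho)$. Suppose that $n\ln2\le N_1(I_s-2\gamma)$, and set $\eta=(\bar\Lambda/\gamma)^{1+\rho}b^{-\rho}$. For every message, the ensemble BLER of Algorithm 1 is at most*
$$\frac nk\,\eta+e^{-c\gamma^2N_1}+2^{k+1}b\,e^{-cN_2},\tag{3}$$
*where $c>0$ depends only on $P$ and $W$.*

*Proof.* By symmetry we may take the message uniform. Given that the true node is listed, $\pi$ is its posterior law. Each pruning therefore discards it with probability at most $\eta$, which gives the first term.

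For the second term, let $\Sigma=\sum_u\pi(u)^s$. A node outside the best $b$ has $\pi(u)^s\le\Sigma/b$. Hence these nodes have total mass at most $\Sigma(\Sigma/b)^\rho$, and a request in step 2 implies $\Sigma\ge\bar\Lambda/\gamma$.

While the true node is listed, put $U=\Sigma/\pi(M^a)^s\ge\Sigma$. Let $U'$ be its value after a request. Averaging over the new symbols of the other nodes gives
$$\mathbb E[U'\mid X,Y,\text{past}]=1+(U-1)e^{-\imath_s(X,Y)}\le Ue^{\gamma-\imath_s(X,Y)}.$$
Lemma 1 and Taylor's formula give $\mathbb Ee^{-\lambda\imath_s}\le e^{-\lambda I_s+c_1\lambda^2}$ for $0\le\lambda\le1/2$, with $c_1=3+\ln^2\bar\Lambda$.

Consider $(2^{-ka}U)^\lambda$, set to zero once the true node is lost or step 2 ends. It starts at most at 1, and does not increase when the depth advances. By Jensen's inequality, each request multiplies its conditional mean by at most $e^{-\lambda(I_s-\gamma)+c_1\lambda^2}$. Its nonzero values are at least $2^{-\lambda n}$.

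A time-out with the true node listed thus has probability at most $e^{-N_1(\lambda\gamma-c_1\lambda^2)}$. Take $\lambda=\gamma/(2c_1)$.

In step 3, the true node misses the threshold with probability at most $e^{-cN_2}$, by Chernoff's bound. Any other node reaches it with probability at most $e^{-N_2C/2}$, by Markov's inequality. ∎

## IV. Decoding Cost under the Optimal Transmission Pattern

### A. Main Result

Let $T$ be the number of requests. Define $K(\delta)$ as the infimum of the numbers $K$ for which there are receivers, with $n\to\infty$, such that
$$\mathrm{BLER}\to0,\qquad n\ln2\ge(C-\delta)\,\mathbb ET,\qquad \mathbb E[\text{openings}]\le nK .$$

**Theorem 2.** *Consider ideal Spinal codes with fixed $k$, the receivers of Section II-A, and a channel with $V>0$. There are constants $c,c'>0$ such that, for all sufficiently small $\delta$,*
$$\frac{c}{\sqrt\delta}\le\ln K(\delta)\le\frac{c'}{\sqrt\delta}\ln\frac1\delta .$$

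### B. Proof of the Upper Bound

Choose
$$\rho=\rho(C-\delta/4),\quad \gamma=\delta/8,\quad N_1=\lceil\delta^{-3}\rceil,\quad N_2=\lceil\delta^{-1}\rceil,\quad b=\lceil\delta^{-7/\rho}\rceil .$$
By (2), $\ln b=O(\delta^{-1/2}\ln(1/\delta))$. Let $n_0$ be the largest multiple of $k$ with $n_0\ln2\le N_1(C-\delta/2)$. For at most $n_0$ bits and small $\delta$, the bound (3) is at most $\delta^2$.

Cut the message into $J=\lceil n/n_0\rceil$ blocks. The receiver keeps a stack of nodes above the root. In each round it runs Algorithm 1 on the next block, starting from the top node and using only newly requested symbols. It pushes an accepted node. After a failure it pops a node, if the stack is nonempty.

When the top node is a leaf, the round consists of step 3 for that leaf alone, and acceptance pushes another copy. The receiver stops at height $J+r$, where $r=\lceil\ln n\rceil$.

If the top node is true, a true node is pushed with conditional probability at least $1-\delta^2$. If it is false, then so are all candidates, and it is popped with at least that probability. The number of true entries minus the number of false entries therefore has drift at least $1-2\delta^2$. So the expected number of rounds is at most $(J+r)/(1-2\delta^2)$.

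An error requires $r+1$ false entries. Each time the number of false entries leaves zero, it reaches $r+1$ before returning with probability at most $(\delta^2/(1-\delta^2))^r$. Hence the BLER tends to zero.

A round uses at most $N_1+N_2$ symbols and $2^kb\,n_0$ openings. For large $n$, the rate is at least $C-\delta/2-O(\delta^2)$ and the cost per bit is at most $2^{k+1}b$. ∎

### C. Proof of the Lower Bound

Consider two adjacent stretches of spines. Sometimes the true path is lucky in the first and unlucky in the second, and sometimes the reverse holds. An efficient receiver must tell these cases apart before it has crossed both stretches. We show that doing so wastes a constant amount of information.

**Step 1: Cells.** Fix small constants $\alpha,\beta\in(0,1/4)$, and put
$$w=\lceil\alpha/\delta\rceil,\qquad \ell=\lfloor wk\ln2/C\rfloor .$$
Suppose that receivers as in the definition of $K(\delta)$ exist with $K=e^{\beta\sqrt\ell}$. At most doubling $K$, we may assume that they open the path they output. Below, $n\to\infty$ first and then $\delta\to0$.

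Form $2L$ *cells* of $w$ consecutive depths, where $L=\lfloor n/(2wk)\rfloor$, and group them into $L$ adjacent pairs. The remaining depths form one extra cell, which is left out of all averages. The rate condition gives
$$\Delta:=C\,\mathbb ET-n\ln2\le(2+o(1))\,\delta\ell L.\tag{4}$$

Give each cell $J$ an independent i.i.d. sequence $(X_{J,r},Y_{J,r})\sim P\times W$. The $r$-th request in $J$ returns $Y_{J,r}$, and the corresponding symbol of the true node is $X_{J,r}$. The symbols of all other nodes are independent with law $P$. This reproduces the law of the system, because unsent symbols are never inspected. Define
$$S_J(r)=\sum_{t\le r}\imath(X_{J,t},Y_{J,t})-wk\ln2 .$$

The cell is *crossed* once the true node at its last depth is open. Let $R_J$ and $T_J$ be the numbers of requests in $J$ at that moment and at the end. Call $J$ *regular* if:

1. it is crossed, and $S_J(R_J)\ge-3\beta\sqrt\ell$;
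2. $S_J(r')\ge S_J(r)-\beta\sqrt\ell$ whenever $r'\ge r$ and either $r\le\ell$ or $r=R_J$;
3. $S_J(T_J)<\sqrt\ell/2$.

**Lemma 2.** *The average probability that a cell is irregular is at most $8\beta+o(1)$.*

*Proof.* See Appendix B. ∎

**Step 2: A test function.** An observer knows from the start all the $Y_{J,r}$ and the receiver's private randomness. These generate $\mathcal F_0$. The observer then follows the run in steps. A step is a request, an opening, or the *disclosure* of one symbol of one open node. Let $\mathcal F_m$ be its knowledge after $m$ steps.

Only disclosures add information. Given $\mathcal F_m$ and $M$, the undisclosed $X_{J,r}$ are independent, with laws $P(\cdot)\Lambda(\cdot,Y_{J,r})$.

For a pair $(J_1,J_2)$, with $J_2$ the deeper cell, put $\xi_j=S_{J_j}(\ell)/\sqrt\ell$ and $\psi(x)=\min\{1,(x-1)^+\}$. Define
$$A=\psi(\xi_1)\psi(-\xi_2),\qquad A'=\psi(-\xi_1)\psi(\xi_2),$$
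$$\varphi=A\,\mathbb E[A'|\mathcal F_0]-A'\,\mathbb E[A|\mathcal F_0].$$
Then $|\varphi|\le1$ and $\mathbb E[\varphi|\mathcal F_0]=0$. Since $AA'=0$,
$$\mathbb E|\varphi|=2\big(\mathbb E[\psi(\xi)\psi(-\xi')]\big)^2,$$
where $\xi,\xi'$ are conditionally independent copies of $\xi_1$ given the outputs.

By the central limit theorem, $(\xi,\xi')$ tends to a centered Gaussian vector. This vector is nondegenerate because $V>0$. Thus $\mathbb E|\varphi|\ge c_0$ for large $\ell$, where $c_0>0$ depends only on $P$ and $W$.

Let
$$U_m=\mathbb E\big[\varphi\,\mathbf 1\{J_2\text{ is not crossed by step }m\}\mid\mathcal F_m\big].$$
Then $U_0=0$. The increments of $U$ at disclosures sum to a martingale $Z$.

**Lemma 3.** *We have*
$$\sum_{\rm pairs}\mathbb E\sum_m(Z_m-Z_{m-1})^2\le20\bar\Lambda^2(\Delta+o(n)).$$

*Proof.* See Appendix C. ∎

**Step 3: The martingale must move.** Let $\tau$ be the first step at which $J_1$ or $J_2$ has received $\ell$ requests, or the last step if neither does. Let $\varsigma=1$ if $J_2$ is the first to do so, and $\varsigma=-1$ otherwise.

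Suppose that both cells are regular.

- If $A>0$, conditions 1 and 2 give $R_{J_2}>\ell$, while conditions 2 and 3 give $T_{J_1}<\ell$. So $\varsigma=1$, and $J_2$ is not crossed by step $\tau$.
- If $A'>0$, then likewise $R_{J_1}>\ell$ and $T_{J_2}<\ell$. So $\varsigma=-1$, and neither cell is crossed by step $\tau$.

In both cases $\varsigma\varphi=|\varphi|$. If $q$ is the probability that the pair contains an irregular cell, it follows that
$$\mathbb E|U_\tau|\ge\mathbb E[\varsigma U_\tau]\ge c_0-2q.$$
The increments of $U$ at openings up to step $\tau$ have expected total absolute value at most
$$\mathbb E\big[|\varphi|\,\mathbf 1\{J_2\text{ is crossed by step }\tau\}\big]\le q .$$
Hence $\mathbb E|Z_\tau|\ge c_0-3q$.

Choose $\beta<c_0/100$. By Lemma 2 and the Cauchy–Schwarz inequality, the average of $\mathbb EZ_\tau^2$ over the pairs is at least $c_0^2/4$. Lemma 3 and (4) now give
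$$c_0^2/4\le(40+o(1))\bar\Lambda^2\delta\ell=(40+o(1))\bar\Lambda^2\alpha k\ln2/C .$$
This is false for small $\alpha$. Therefore $\ln K(\delta)\ge\beta\sqrt\ell\ge c/\sqrt\delta$. ∎

## V. A Converse for All Codes

### A. Main Result

In this section the channel is binary-input and symmetric, and $P$ is uniform, so $C$ is the capacity. The code is arbitrary.

An $(N,R,B)$ *real-time scheme* sends a message that is uniform on at least $e^{NR}$ values. After each output, the receiver returns a discrete feedback symbol $F_t(Y^t)$. The input at time $t$ is $X_t=x_t(M,F^{t-1})$.

The receiver keeps a list $\mathcal L_t(Y^t)$ of at most $B$ input prefixes, and estimates $M$ at time $N$. The scheme *fails* if the estimate is wrong, or if $X^t\notin\mathcal L_t$ for some $t$. A sequence of schemes has *zero-rate feedback* if the entropy of $F^N$ is $o(N)$.

**Theorem 3.** *Consider a binary-input symmetric channel with $V>0$. Let $I_0<R<C$, and let $B\to\infty$ with $\ln B=o(N)$.*

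*(i) If $\rho>\rho(R)$, every sequence of real-time schemes with zero-rate feedback, and with failure probability bounded away from 1, has failure probability at least $NB^{-\rho}$ for large $N$.*

*(ii) If $\rho<\rho(R)$, ideal Spinal codes yield such schemes with failure probability at most $NB^{-\rho}$ for large $N$.*

**Corollary 1.** *On these channels, with zero-rate feedback and $B=\lceil N^\beta\rceil$ for a fixed $\beta>0$, the failure probability can tend to 0 at every rate below $I_{\beta/(1+\beta)}$. At every higher rate it tends to 1 for all real-time schemes.*

### B. The Window Lemma

The core of the converse is a statement without feedback. It applies to any set of outputs that is not too rare, and so can be used for a single feedback transcript.

Let $X=(X_0,X_1,\dots,X_w)$ have any law. Here $X_0$ is finite-valued, and $X_1,\dots,X_w$ are sent without feedback. Prefixes $X^t$ include $X_0$. Let $f$ be the density of $Y^w$ with respect to $Q^w$.

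Let $\mathcal L_0$ be a set of values of $X_0$, let $\mathcal L_t(Y^t)$ be lists of size at most $B$, and let $\mathcal A_t$ be sets of output prefixes.

**Lemma 4.** *Fix $\rho>0$, $s=1/(1+\rho)$ and $R_1\in(I_s,C)$. There is a constant $c_2$ such that, for every small $\zeta>0$, the following holds for some $\gamma>0$ and all large $w$. If $2\ln B\le w(R_1-I_s)$ and*
$$\Pr\big(X_0\in\mathcal L_0,\ Y^t\in\mathcal A_t\text{ for all }t,\ \ln f(Y^w)\le w(C-R_1)\big)\ge e^{-\gamma w},\tag{5}$$
*then for some $t$,*
$$\Pr\big(X_0\in\mathcal L_0,\ Y^t\in\mathcal A_t,\ X^t\notin\mathcal L_t\big)\ge B^{-\rho}e^{-c_2\zeta w}.\tag{6}$$

*Proof.* See Appendix D. ∎

### C. Proof of Theorem 3

**Part (i).** Choose $\rho_1\in(\rho(R),\rho)$, $s=1/(1+\rho_1)$ and $R_1\in(I_s,R)$. Take $\zeta$ small, and take $\gamma$ from Lemma 4 applied with $\rho_1$. Cut time into $J=\lfloor N/w\rfloor$ windows of length $w=\lceil2\ln B/(R_1-I_s)\rceil$, and a remainder.

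Delete from each list the sequences that have an unlisted prefix. This does not change the failure event.

Let $q_t$ be the density of $Y^t$ with respect to $Q^t$, and let $\xi_j$ be the increment of $\ln q_t$ over window $j$. Since $\mathbb Ee^{-\xi_j}\le1$, we have $\mathbb E\xi_j^-\le1$. The same holds for the remainder.

Suppose that the success probability is at least $2a>0$. The probability of decoding correctly while the true message has posterior below $a/2$ is at most $a/2$. This posterior is at most $e^{-NR}\prod_t\Lambda(X_t,Y_t)/q_N$. By channel symmetry, the variables $\imath(X_t,Y_t)$ are i.i.d. even with feedback.

Hence there is an event $\mathcal S$, of probability at least $a$, on which the scheme succeeds and $\ln q_N\le N(C-R)+o(N)$. It follows that
$$\mathbb E\Big[\mathbf 1_{\mathcal S}\sum_{j\le J}\xi_j^+\Big]\le\Pr(\mathcal S)\,N(C-R)+o(N).$$
As $R_1<R$, Markov's inequality gives a constant $a_1>0$ with
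$$\frac1J\sum_j\Pr\big(\mathcal S,\ \xi_j\le w(C-R_1)\big)\ge3a_1 .$$

Let $\Phi_j$ be the feedback in window $j$, and call $Y^{(j-1)w}$ the *past*. We have $\sum_jH(\Phi_j\mid\text{past})\le H(F^N)=o(N)$. On average over $j$, therefore, the realized $\Phi_j$ has conditional probability at least $e^{-\gamma w/2}$, except with probability $o(1)$. Each past admits at most $e^{\gamma w/2}$ such values.

Consequently, with probability at least $a_1$ over a uniform $j$ and its past, some value $\phi$ satisfies
$$\Pr\big(X^{(j-1)w}\text{ is listed},\ \Phi_j=\phi,\ \xi_j\le w(C-R_1)\mid\text{past}\big)\ge a_1e^{-\gamma w/2}.$$

Fix such a past and such a $\phi$. Draw $M$ from its posterior, and let $X_0=X^{(j-1)w}$. Let $X_1,\dots,X_w$ be the inputs produced when the feedback is forced to equal $\phi$. Let $\mathcal A_t$ contain the output prefixes that would really produce $\phi^t$.

On $\mathcal A_t$, the forced and real systems have the same joint law up to time $t$. On $\mathcal A_w$ we also have $\ln f=\xi_j$. So (5) holds.

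By (6), the *first* loss of the transmitted prefix occurs in window $j$ with conditional probability at least $B^{-\rho_1}e^{-c_2\zeta w}$. These events are disjoint for different $j$. The failure probability is thus at least
$$a_1J\,B^{-\rho_1}e^{-c_2\zeta w}.$$
For small $\zeta$ and large $N$, this exceeds $NB^{-\rho}$.

**Part (ii).** Choose $\rho_1\in(\max\{\rho,0\},\rho(R))$ and $s=1/(1+\rho_1)$. Choose a small $\gamma>0$ with $(1-\gamma)(I_s-2\gamma)>R$. Use Algorithm 1 with
$$k=\lceil\sqrt{\ln B}\rceil,\quad b=\lfloor2^{-k}B\rfloor,\quad N_2=\lfloor\gamma N\rfloor,\quad N_1=N-N_2 .$$
Let $n$ be the least multiple of $k$ with $n\ln2\ge NR$, and fill unused time with a fixed symbol.

The bound (3) is $O(Nb^{-\rho_1})+e^{-\Omega(N)}$, which is eventually at most $NB^{-\rho}$. Fix a realization of the code and of the tie-breaking that is at least as good as the average.

The feedback is determined by the number of symbols requested at each depth. There are at most $\binom{N+n/k}{n/k}=e^{o(N)}$ possibilities. ∎

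**Remark 1.** Theorem 3 counts loss of the transmitted prefix as a failure. It does not cover outer codes or later recovery of a lost path. The receiver of Section IV-B uses such recovery.

## VI. Case Studies

Since $E_0(\rho)=-\ln\mathbb E\,\nu_s(Y)^{1+\rho}$ for $s=1/(1+\rho)$, Jensen's inequality gives
$$I_{1/(1+\rho)}\ge\frac{C+E_0(\rho)}{1+\rho}.\tag{7}$$

### A. Binary Symmetric Channel

Here $\nu_s$ is constant, so (7) is an equality. With $B=N$ candidates, the limit in Corollary 1 is the arithmetic mean of the capacity and the cutoff rate $E_0(1)$. At crossover probability $0.11$, these are about $0.50$ and $0.30$ bit, so the limit is about $0.40$ bit.

### B. BPSK over Fast Fading

Given the fading coefficient $h$, the log-likelihood ratio $\Theta$ in favor of the transmitted symbol is Gaussian. Its mean is $4\,\mathrm{snr}|h|^2$ and its variance is $8\,\mathrm{snr}|h|^2$. For every fading law,
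$$I_s=\ln2-\mathbb E\ln(1+e^{-s\Theta}).$$
If $0<\mathbb E|h|^2<\infty$, as for Rayleigh, Rician and Nakagami fading, then $I_s\sim(2s-s^2)C$ as $\mathrm{snr}\to0$. With $B=N$, the limit is asymptotically $3C/4$, against $C/2$ for the cutoff rate.

## VII. Conclusion

For ideal Spinal codes and the receivers of Section II-A, the best adaptive pattern costs $\exp(\delta^{-1/2+o(1)})$ hash evaluations per bit when $V>0$. On binary-input symmetric channels with $V>0$, no code with zero-rate feedback has a better real-time path-loss exponent than a Spinal code, for subexponential lists.

Three questions remain open: the logarithmic factor in Theorem 2, receivers that inspect unsent symbols, and Theorem 3 for larger constellations.

## Appendix A: Proof of Lemma 1

Since $P\Lambda_s$ is a distribution, $\Lambda_s\le\bar\Lambda$. The bounds on $\nu_s$ follow from $\Lambda^s\ge\Lambda\bar\Lambda^{s-1}$ and Jensen's inequality. Also, $\mathbb Ee^{-\imath_s}\le\mathbb E\Lambda^{-s}\le1$.

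The second derivative of $\ln\nu_s(y)$ in $s$ is the variance of $\imath(\cdot,y)$ under $P\Lambda_s$. It is bounded uniformly in $y$, locally in $s>0$. It is positive with positive probability, since $V>0$. Thus $I_s$ is strictly concave, and at $s=1$ its first two derivatives are $0$ and $-V$. ∎

## Appendix B: Proof of Lemma 2

Consider the transcript just after a node $u$ at the last depth of $J$ has been opened and its requested symbols disclosed. No descendant of $u$ is open yet. Let $S(u)$ be the information density of its path over the requests made in $J$, minus $wk\ln2$.

Let $\Pr'$ be the law under which all symbols at depths in or beyond $J$ are independent of the outputs. Let $u_0$ be the ancestor of $u$ just before $J$. Then
$$\Pr(\text{transcript},\ u\text{ is true})=e^{S(u)}\,{\Pr}'(\text{transcript},\ u_0\text{ is true}).$$
So, for each $j$, the probability that the $j$-th node opened at this depth is true and has $S(u)<-3\beta\sqrt\ell$ is at most $e^{-3\beta\sqrt\ell}$.

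Apply this for $j\le e^{2\beta\sqrt\ell}$. On average over cells, the expected number of openings at this depth is $O(\ell e^{\beta\sqrt\ell})$. Also, an uncrossed cell implies a decoding error. Hence condition 1 fails with average probability $O(\ell e^{-\beta\sqrt\ell})$.

Since $\mathbb Ee^{-\imath}\le1$, Ville's inequality applies from each $r\le\ell$ and from the moment of crossing. Thus condition 2 fails with probability at most $(\ell+2)e^{-\beta\sqrt\ell}$.

When conditions 1 and 2 hold, $S_J(T_J)\ge-4\beta\sqrt\ell$. Ville's inequality also gives $\mathbb E(S_J(T_J)+wk\ln2)^-\le1$. So the average of $\mathbb ES_J(T_J)^-$ is at most $4\beta\sqrt\ell+O(1)$.

By Wald's identity and (4), the average of $\mathbb ES_J(T_J)$ is at most $O(1)$. The average of $\mathbb ES_J(T_J)^+$ is therefore at most $4\beta\sqrt\ell+O(1)$. By Markov's inequality, condition 3 fails with average probability at most $8\beta+o(1)$. ∎

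## Appendix C: Proof of Lemma 3

Condition on the observer's knowledge $\mathcal F$ just before a disclosure. Let the disclosed symbol $x$ belong to node $g$, and let $y$ be the corresponding output. Write $\Lambda=\Lambda(x,y)$, and put
$$p=\Pr(g\text{ is true}\mid\mathcal F),\qquad \chi=\sum_xP(x)(\Lambda-1)^2 .$$
The symbol has law $P(x)f(x)$, where $f=1-p+p\Lambda$. The updated value of $p$ is $p_x=p\Lambda/f$.

*Wasted information.* Let $\kappa=\sum_xPf\ln f$. Since $f\le\bar\Lambda$,
$$\kappa\ge p^2\chi/(2\bar\Lambda).\tag{8}$$
Let $d(y)=\sum_xP\Lambda\ln\Lambda\ge0$. The conditional mutual information between $M$ and the disclosed symbol is $p\,d(y)-\kappa$.

Each request has at most one true symbol. So the expected sum of $p\,d(y)$ over all disclosures is at most $C\,\mathbb ET$, by Wald's identity. By Fano's inequality, the total information about $M$ is at least $n\ln2-o(n)$. Hence
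$$\mathbb E\sum\kappa\le\Delta+o(n).\tag{9}$$

*Size of an increment.* For one pair, consider the conditional mean of $\varphi\,\mathbf 1\{J_2\text{ is not crossed}\}$. Denote it by $m_0$ given that $g$ is false, by $\bar m$ given that $g$ is true, and by $m(x)$ given that $g$ is true and shows $x$. The increment of $Z$ is
$$(p_x-p)(\bar m-m_0)+p_x\big(m(x)-\bar m\big).\tag{10}$$
Since $p_x-p=p(1-p)(\Lambda-1)/f$ and $f\ge1-p$, we have $\mathbb E(p_x-p)^2\le p^2\chi$.

Given $\mathcal F$ and $M$, the conditional mean above vanishes for every pair except the one containing the deepest open true node. Indeed, earlier pairs are crossed, and later pairs have no disclosed true symbols. Thus $\sum_{\rm pairs}|m_0|\le1$ and $\sum_{\rm pairs}|\bar m|\le1$. The mean squares of the first term of (10) therefore sum to at most $4p^2\chi$.

The second term vanishes except for the pair containing the depth of $g$. There, the Lipschitz property of $\psi$ and the conditional independence of undisclosed symbols give, for $\ell\ge4$,
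$$|m(x)-m(x')|\le|\imath(x,y)-\imath(x',y)| .$$
Using $\Lambda/f\le\bar\Lambda$ and $\Lambda\ln^2\Lambda\le(\Lambda-1)^2$, we obtain
$$\mathbb E\big[p_x^2(m(x)-\bar m)^2\big]\le p^2\bar\Lambda\,\mathrm{Var}_{P\Lambda}(\imath)\le p^2\bar\Lambda\chi .$$

The mean squares of (10) thus sum to at most $10\bar\Lambda p^2\chi$. Now apply (8) and (9). ∎

## Appendix D: Proof of Lemma 4

**A halfway channel.** Represent the output as $Y=(G,D)$. The state $G$ is independent of the input, $D=\pm1$, and
$$\Lambda(x,Y)=1+xDA,\qquad x=\pm1,\quad A=A(G)\in[0,1].$$
Then $\nu_s$ depends only on $G$, and $\Lambda_s=1+xDA_s$ with $0\le A_s\le A$.

Multiply $D$ by a fresh random sign of conditional mean $\vartheta=\sqrt{A_s/A}$, taking $\vartheta=1$ if $A=0$. This gives $\tilde Y=(G,\tilde D)$, with likelihood ratio $\tilde\Lambda=1+x\tilde DA\vartheta$. For every fixed $x$,
$$\mathbb E[\tilde\Lambda(x,\tilde Y)\mid Y]=\Lambda_s(x,Y).\tag{11}$$

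Let $O_t=(Y_1,\dots,Y_t,\tilde Y_{t+1},\dots,\tilde Y_w)$, and let $f_t$ be its density with respect to $Q^w$, evaluated at $O_t$. Put $z=\zeta w$. Let $d_w=w(R_1-I_s)-z$, and let $d_t=0$ for $t<w$.

Each event called *negligible* below has probability $e^{-\Omega(w)}$, at a rate that does not depend on $\gamma$ or on the code. We choose $\gamma\le\zeta$ so small that their total probability is below $e^{-3\gamma w}$.

**A starting time.** For $\sigma<w$, let $\mathcal G_\sigma$ be the event that $X_0\in\mathcal L_0$, that $Y^t\in\mathcal A_t$ for all $t$, and that for all $t>\sigma$,
$$\ln(f_t/f_\sigma)\le(t-\sigma)(C-I_s)-d_t,\tag{12}$$
$$\sum_{\sigma<r\le t}\imath(X_r,Y_r)\ge(t-\sigma)C-z,\tag{13}$$
$$\sum_{\sigma<r\le t}\ln\nu_s(Y_r)\ge(t-\sigma)(sC-I_s)-z.\tag{14}$$

Violations of (13) or (14) are negligible by Chernoff's bound. The event $f_0<e^{-z}$ is also negligible. On the rest of the event in (5), any maximizer $\sigma$ of $\ln f_t-t(C-I_s)$ is less than $w$ and satisfies (12). Hence some fixed $\sigma$ has $\Pr(\mathcal G_\sigma)\ge e^{-\gamma w}/(2w)$. Write $\mathcal G=\mathcal G_\sigma$.

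**A competing path.** Draw $(X',Y')$ independently from the conditional law of $(X,Y)$ given $O_\sigma$. Let $\mathcal G'$ be the event $\mathcal G$ for this copy. By Jensen's inequality, $\Pr(\mathcal G\cap\mathcal G')\ge\Pr(\mathcal G)^2$.

Fix $t>\sigma$. In this step, likelihood ratios of sequences denote products over $\sigma<r\le t$. Define
$$u_t(x^t)=(t-\sigma)I_s-\ln\Lambda_s(x,Y).$$
We claim that, for every $x^t$ with $u_t(x^t)<\infty$,
$$\Pr(\mathcal G',X'^t=x^t\mid O_t)\le e^{z-d_t-u_t(x^t)},\tag{15}$$
$$\Pr(\mathcal G,X'^t=x^t\mid O_t)\le\mathbf 1\{Y^t\in\mathcal A_t\}\Pr(X^t=x^t\mid O_t)\,e^{\rho u_t(x^t)+z/s}.\tag{16}$$

By Bayes' rule,
$$\Pr(X^t=x^t\mid O_\sigma)=\frac{p(x^t)\tilde\Lambda(x,\tilde Y)}{f_\sigma},\qquad \Pr(X^t=x^t\mid O_t)=\frac{p(x^t)\Lambda(x,Y)}{f_t}.\tag{17}$$
The common factor $p(x^t)$ depends only on $Y^\sigma$ and $\tilde Y_{t+1},\dots,\tilde Y_w$.

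For the primed copy, the second posterior in (17) is at most 1. So on $\mathcal G'$, (12) and (13) give
$$p(X'^t)/f_\sigma\le e^{z-d_t-(t-\sigma)I_s}.$$
Insert this in the first formula of (17), and average over $\tilde Y_{\sigma+1},\dots,\tilde Y_t$ using (11). This proves (15).

On $\mathcal G$ we have $1/f_\sigma\le e^{(t-\sigma)(C-I_s)}/f_t$. The same averaging bounds the left side of (16) by
$$\Pr(X^t=x^t\mid O_t)\,e^{(t-\sigma)(C-I_s)}\,\frac{\Lambda_s(x,Y)}{\Lambda(x,Y)}.$$
That left side is zero unless $Y^t\in\mathcal A_t$ and (14) holds. In that case $s\ln\Lambda(x,Y)\ge(t-\sigma)sC-u_t(x^t)-z$, which proves (16).

**The competing path leaves the list.** Write $u_t=u_t(X'^t)$, $u_\sigma=0$ and $h=\ln B+2z$. Each of the following events has probability at most $we^{-z}$, and is negligible.

1. $\mathcal G'$ occurs, and for some $t>\sigma$ we have $X'^t\in\mathcal L_t(Y^t)$ and $u_t+d_t\ge h$. To see this, sum (15) over the list.
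2. $\mathcal G$ occurs and $u_w\le-2z/(1-s)$. To see this, sum (16).
3. Some increment of $u_t$ exceeds $I_s+z$. This requires $X'_t\ne D_t$ and $1-A_s<e^{-z}$. Given $G_t$, comparison with $\tilde D_t$ bounds the probability of $X'_t\ne D_t$ by $(1-A\vartheta)/2+(1-\vartheta)/2\le1-A_s$.

On the rest of $\mathcal G\cap\mathcal G'$, let $t$ be the first index with $u_t\ge h$, or $t=w$ if there is none. Then $u_t\le h+I_s+z$.

For small $\zeta$, the assumption on $B$ gives $d_w-2z/(1-s)\ge h$. So $u_t+d_t\ge h$ in both cases, and therefore $X'^t\notin\mathcal L_t(Y^t)$.

Thus some fixed $t$ satisfies
$$\Pr\big(\mathcal G,\ X_0'\in\mathcal L_0,\ X'^t\notin\mathcal L_t(Y^t),\ u_t\le h+I_s+z\big)\ge\frac{e^{-2\gamma w}}{8w^3}.$$
By (16), the probability in (6) is at least this quantity times $e^{-\rho(h+I_s+z)-z/s}$. This proves (6). ∎
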